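# The Price of an Unknown Center in Prediction Interval Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The UTOPIA method of Fan, Ge and Mukherjee builds a prediction interval from $L$ candidate centers and $K$ candidate squared widths. We ask how closely any method can match the best such aggregate at a given coverage level. Suppose that some aggregate has average length $w$ and coverage $1-\alpha$, and that a method knowing $w$ may spend length $Cw$, with $\alpha\le1/4$ and $C>1$ fixed. For worst-case candidates, and $K+L$ at most a small multiple of the sample size $n$, we determine the coverage it must give up, within a factor $\log n$.

For a single interval the loss is $\sqrt{L/n}+K/n$, however large $C$ is. If the noise is symmetric about the center of that aggregate, the loss is $(L/n)^{3/4}+K/n$. It falls to $(K+L)/n$ if the noise is also unimodal, or, for arbitrary noise, if two intervals may be reported. The exponent $3/4$ cannot be attained at all levels by a method that fixes its center before being given the level and the length, as both versions of UTOPIA do. Our upper bounds need no boundedness or tail assumptions, but the procedures are not computationally efficient.

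## 1 Introduction

A prediction interval is useful when it is both reliable and short. Analysts often have several fitted models for its center and several for its width, and would like to combine them. Fan, Ge and Mukherjee [7] proposed UTOPIA for this purpose. It finds a narrow aggregate that covers the whole sample, and then shrinks it to the level $1-\alpha$. Their coverage bound has the complexity term $\sqrt{(K+L^2)/n}$, and their width bound compares the unshrunk band with the best band of *full* coverage. The target they start from, however, is the shortest band of coverage $1-\alpha$. This leaves a question:

> *How well can any method compete with the best aggregate at level $1-\alpha$, and can it do so by fitting a shape first and shrinking it afterwards?*

Several works compete with such a benchmark through uniform convergence, including minimum volume sets [15], efficiency-oriented conformal methods [3, 10, 19] and restricted volume optimality [8]. For our class this route costs about $\sqrt{(K+L)/n}$ in coverage. The minimax bounds of [12, 14] concern a different model, with smooth conditional densities. Constant-factor guarantees on length are studied in [16], in an online problem without covariates.

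Our question parallels the search for optimal rates of aggregation in regression [17]. For risk minimization, allowing a leading constant above one typically turns a square-root remainder into a linear one [11]. We find that this principle holds for the widths of a prediction interval and fails for its center. Our contributions are as follows.

1. A single interval loses $\sqrt{L/n}$ in coverage, even with any constant multiple of the benchmark length.
2. When the noise is symmetric about the benchmark center, as assumed in [7], this term becomes $(L/n)^{3/4}$, up to logarithms.
3. Under the same assumption, methods that fix the center in advance remain at the exponent $1/2$. Fan, Ge and Mukherjee ask whether shape and coverage can be fitted in one shot. For the optimal rate, the center has to depend on the target.
4. One procedure attains, up to logarithms, the optimal rates for arbitrary, symmetric and symmetric unimodal noise. The widths cost it only $K\log n/n$. A variant reporting two intervals loses only $(K+L)\log n/n$ for arbitrary noise.

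We borrow several ideas. Improving an empirical optimizer with a second candidate follows the star algorithm [1] and learning with abstention [5]. The advantage of predicting with short lists is known in online classification [13]. Our sign test is a form of regression depth [20], and our reflection test adapts the interval comparisons used for symmetric location estimation in [6]. The lower bounds use the standard reductions of Assouad, Fano and Le Cam [18].

Section 2 sets up the problem and the method. Section 3 states the lower and upper bounds, Section 4 draws their consequences, and Section 5 concludes. All proofs are in the Appendix.

## 2 Problem and Method

We observe $n$ independent copies of $(X,Y)\sim P$ on $\mathcal X\times\mathbb R$, with empirical measure $P_n$. Given functions $m_1,\dots,m_L$ and nonnegative functions $f_1,\dots,f_K$, let
$$
\mathcal M=\Big\{\sum_j\beta_jm_j:\beta\in\mathbb R^L\Big\},\qquad \mathcal F=\Big\{\sum_j\theta_jf_j:\theta\in\mathbb R_+^K\Big\}.
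$$
We assume $K,L\ge1$ and $n\ge K+L$, and adopt the usual measurability conventions. The letter $c$ denotes positive absolute constants.

A *band* $(m,s)$ is the set $\{(x,y):|y-m(x)|\le s(x)\}$. An *aggregate* is a band $(m,\sqrt f)$ with $m\in\mathcal M$ and $f\in\mathcal F$. For a prediction set $\widehat C$, write
$$
\operatorname{len}(\widehat C)=\mathbb E|\widehat C(X)|,\qquad \operatorname{miss}(\widehat C)=\mathbb P\{Y\notin\widehat C(X)\}.
$$
Both are conditional on the sample, and average over the test point and any coin tossed at prediction time.

We consider three nested models.

- $\mathcal P_{\rm all}(\alpha,w)$: some aggregate $(m^*,\sqrt{f^*})$ has $\operatorname{len}\le w$ and $\operatorname{miss}\le\alpha$.
- $\mathcal P_{\rm sym}(\alpha,w)$: in addition, the conditional law of $Y-m^*(X)$ given $X$ is symmetric about zero.
- $\mathcal P_{\rm uni}(\alpha,w)$: in addition, this law has a nonincreasing density on $(0,\infty)$. An atom at zero is allowed.

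The noise law may otherwise vary arbitrarily with $X$.

**Definition 1 (Deficit).** A rule receives the sample, the candidates and $(\alpha,w)$. It has *deficit $\eta$ at factor $C$* on a model $\mathcal P$ if, for all $w\ge0$ and $P\in\mathcal P(\alpha,w)$, with probability at least $0.9$,
$$
\operatorname{len}(\widehat C)\le Cw\qquad\text{and}\qquad\operatorname{miss}(\widehat C)\le\alpha+\eta .
$$

Giving $w$ to the rule only strengthens the lower bounds. Section 4.2 treats unknown $w$.

### 2.1 A one-shot rule

Fix $\varepsilon\in(0,1]$ and $t>0$. With $c_0$ as in Proposition 2 below, put
$$
\xi_L=c_0\frac{L\log n+t}{n},\qquad \xi=c_0\frac{(K+L)\log n+t}{n},\qquad\tau=\frac{\varepsilon^2w}{\xi}.
$$
We cap half-widths at $\tau$ and impose the length budget empirically:
$$
\mathcal S=\{\sqrt f\wedge\tau:f\in\mathcal F\},\qquad\widehat{\mathcal S}_r=\{s\in\mathcal S:2P_ns\le(1+r\varepsilon)^2w\}.
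$$
For $m,m'\in\mathcal M$ and $s,s'\in\mathcal S$, define the following sets of pairs $(x,y)$:
$$
T^\pm=\{\pm(y-m)(m'-m)>0\},\qquad V^+=\{|m'-m|>2(s\vee s'),\ |y-m'|\le s'\}.
$$
Let $V^-$ be the image of $V^+$ under the reflection $y\mapsto2m(x)-y$. Call $m$ *balanced* if, for all $m',s,s'$,
$$
P_n(T^+)-P_n(T^-)\le4\sqrt{\xi_L},\qquad\sqrt{P_n(V^+)}-\sqrt{P_n(V^-)}\le2\sqrt\xi .\tag{1}
$$

**Algorithm 1 (One interval).**

**Step 1 [Joint fit].** Among bands $B=(m,s)$ with $m\in\mathcal M$ and $s\in\widehat{\mathcal S}_2$, let $\widehat B=(\hat m,\hat s)$ maximize
$$
P_n(B)+4\sqrt{\xi_L}\,\mathbf 1\{m\text{ is balanced}\}.
$$

**Step 2 [Widening].** Among bands $U=(m,3(\hat s\vee s))$ with $m\in\mathcal M$, $s\in\widehat{\mathcal S}_6$ and $P_n(\widehat B\setminus U)\le4\xi$, let $\widehat U$ maximize $P_n(U\setminus\widehat B)$.

**Step 3 [Prediction].** At a test point, report $\widehat U$ with probability $\varepsilon$ and $\widehat B$ otherwise.

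Both maxima exist, since the objectives take finitely many values. For $\varepsilon=1$ the rule is deterministic.

### 2.2 A rule with two intervals

**Algorithm 2.** Run Step 1 without the bonus for balance. Let $B'$ maximize $P_n(B\setminus\widehat B)$ over the same class of bands. Set $\widehat U=\widehat B\cup B'$ and run Step 3.

**Remark 1.** If the sample cannot rank two bands, then either their coverages are very close or their union covers noticeably more than each. Algorithm 2 always collects this gain. A single interval can collect it where the two bands are near each other, but may be unable to afford the gap between them elsewhere.

## 3 Statistical Properties

### 3.1 Preliminaries

To separate the cost of the centers from that of the widths, we discretize $\mathcal M$ without reference to $\mathcal F$. Residuals can have arbitrarily different scales, so an ordinary covering is not available. A one-sided multiplicative covering suffices.

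**Proposition 1 (Dominating net).** *Let $r_1,\dots,r_N$ be affine functions on $\mathbb R^L$, with $N\ge L$. There is a set $\mathcal N$ of at most $(2N)^{c_1L}$ points, where $c_1$ is absolute, such that every $\beta\in\mathbb R^L$ has a $\beta'\in\mathcal N$ with $|r_i(\beta')|\le2|r_i(\beta)|$ for all $i$.*

**Proposition 2 (Relative deviations).** *For a large enough absolute constant $c_0$, the following hold together with probability at least $1-e^{-t}$.*

1. *We have $|\sqrt{P_n(S)}-\sqrt{P(S)}|\le\sqrt\xi$ whenever $S$ is a set $V^\pm$, a set $\{\sqrt f>u\}$ with $f\in\mathcal F$, or a difference of two bands of the form $(m,\lambda(s\vee s'))$ with $m\in\mathcal M$, $s,s'\in\mathcal S$ and $\lambda\in\{1,2,3\}$.*
2. *The same holds with $\xi_L$ in place of $\xi$ for the sets $T^\pm$, the sets $\{|y-m'|>2|y-m|\}$ with $m,m'\in\mathcal M$, and any $2(2n)^{c_1L}$ sets fixed in advance.*

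### 3.2 Lower bounds

**Theorem 1 (One interval).** *Let $\alpha\le1/4$, $L\le\alpha n$ and $0\le w\le\frac1{26}\sqrt{L/(\alpha n)}$. There are $L$ centers and one width such that every interval-valued rule satisfies the following.*

*(a) For some $P\in\mathcal P_{\rm all}(\alpha,w)$ with $|Y|\le2$, with probability at least $1/7$,*
$$
\operatorname{miss}(\widehat C)+12\operatorname{len}(\widehat C)\ge\alpha+c\sqrt{\alpha L/n}.
$$

*(b) For some $P\in\mathcal P_{\rm sym}(\alpha,w)$ with $|Y|\le2$, with probability at least $1/7$,*
$$
\operatorname{miss}(\widehat C)+12\operatorname{len}(\widehat C)\ge\alpha+c\,\alpha^{1/4}(L/n)^{3/4}.
$$

Since $w$ can be arbitrarily small, these are lower bounds on the deficit at every factor $C$. They also bound the additive excess length of any interval that keeps $\operatorname{miss}\le\alpha$.

The exponent $3/4$ has a simple source. A law that is nearly symmetric about two points is nearly invariant under a translation, so it must be spread out. The mass between two plausible centers is therefore at most about $h=\sqrt{L/n}$. Events of probability $h$ can be compared, uniformly over $L$ parameters, to accuracy about $\sqrt{hL/n}=h^{3/2}$.

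The linear terms are unavoidable for sets of any shape.

**Theorem 2 (Arbitrary sets).** *For each $C\ge1$ there are $A_C,c_C>0$ such that, for $\alpha\le1/4$, the deficit of every rule at factor $C$ on $\mathcal P_{\rm uni}$ is at least*

*(a) $c_C(L/n)\log(\alpha n/L)$, for suitable $L$ centers and one width, if $L\le\alpha n/A_C$;*

*(b) $c_CK/n$, for one center and suitable $K$ widths, if $A_C\le K\le\alpha n/A_C$.*

### 3.3 Two-shot procedures

Call a rule *two-shot* if it first computes a function $\hat m$ without using $(\alpha,w)$, and then reports an interval containing $\hat m(x)$. Both stages may use the whole sample in any way. The one-step and two-step algorithms of [7] are both two-shot.

**Theorem 3.** *Let $a\le1/4$, $an\ge L\log(4L)$ and $C\ge1$. There are $L$ centers and one width with the following property. For every two-shot rule there are $\alpha\in[a/2,a]$, $w\ge0$ and $P\in\mathcal P_{\rm sym}(\alpha,w)$ such that, with probability at least $1/4$, either $\operatorname{len}(\widehat C)>Cw$ or*
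$$
\operatorname{miss}(\widehat C)\ge\alpha+c\sqrt{\frac{aL}{n\log(4L)}}.
$$

In the example, the data cannot tell whether the true centers sit on sharp light peaks or on broader heavy ones. One target calls for the former and another for the latter.

### 3.4 Length and coverage guarantees

**Theorem 4.** *Let $P\in\mathcal P_{\rm all}(\alpha,w)$. With probability at least $1-e^{-t}$, the output of either algorithm satisfies*
$$
\operatorname{len}(\widehat C)\le(1+c\varepsilon)w,\qquad\operatorname{miss}(\widehat C)\le\alpha+c\,\psi+c\,\xi/\varepsilon^2 .
$$
*For Algorithm 2, $\psi=0$. For Algorithm 1,*
$$
\psi=\begin{cases}\xi_L^{1/2}&\text{in general},\\ \xi_L^{3/4}&\text{if }P\in\mathcal P_{\rm sym}(\alpha,w),\\ 0&\text{if }P\in\mathcal P_{\rm uni}(\alpha,w).\end{cases}
$$

Algorithm 1 does not need to know which of the three models holds.

## 4 Applications

### 4.1 Rates of aggregation

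**Corollary 1.** *Fix $\alpha\in(0,1/4]$ and $C>1$, and let $K+L\le c_{\alpha,C}\,n$ for a small enough $c_{\alpha,C}>0$. For worst-case candidates, the smallest deficit at factor $C$ lies between the entry below and $\log n$ times that entry, up to constants depending on $(\alpha,C)$.*

| Model | One interval | Two intervals, or arbitrary sets |
|---|---|---|
| $\mathcal P_{\rm all}$ | $(L/n)^{1/2}+K/n$ | $(K+L)/n$ |
| $\mathcal P_{\rm sym}$ | $(L/n)^{3/4}+K/n$ | $(K+L)/n$ |
| $\mathcal P_{\rm uni}$ | $(K+L)/n$ | $(K+L)/n$ |

The table shows how far the term $\sqrt{(K+L^2)/n}$ of [7] can be reduced when the final interval must compete at level $1-\alpha$. It does not conflict with the theorems of [7], whose width benchmark has full coverage.

### 4.2 Unknown benchmark length

Choose any $w_0>0$ and run either algorithm with the budgets $w_j=(1+\varepsilon)^jw_0$, $j\ge0$. Let $\eta=c\psi+c\xi/\varepsilon^2$ be the bound of Theorem 4 for the assumed model, and put
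$$
\delta_j=\sqrt{\frac{t+\log\{2(j+1)(j+2)\}}{2n}}.
$$
On an independent sample of size $n$, select the first output whose empirical miscoverage is at most $\alpha+\eta+\delta_j$.

**Corollary 2.** *Suppose that the assumed model holds for some unknown $w\ge w_0$, and let $j^*$ be the first index with $w_{j^*}\ge w$. With probability at least $1-2e^{-t}$, the selected output has $\operatorname{len}\le(1+c\varepsilon)w$ and $\operatorname{miss}\le\alpha+\eta+2\delta_{j^*}$.*

The extra term does not involve $K$ or $L$, and it depends on $w/w_0$ only through an iterated logarithm.

## 5 Conclusion and future research

Once a little extra length is allowed, the slow part of interval aggregation is the choice of a center. Symmetry improves its exponent from $1/2$ to $3/4$, provided that the center is fitted with the target in view. Adding unimodality, or allowing a second interval, improves it to $1$.

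Our bounds leave a logarithmic gap, although Theorem 2(a) shows that some logarithm is necessary in the linear rates. The algorithms involve nonconvex searches, and we do not know whether the exponent $3/4$ is attainable in polynomial time. Finally, the hard examples contain covariate values at which even the benchmark has low conditional coverage. The rates for benchmarks with a conditional guarantee may therefore differ.

## A Appendix: Proofs

### A.1 Proof of Proposition 1

Discard the functions that vanish identically. The points dominated by a finite set form a closed set, so it suffices to treat $\beta$ with $\rho_i:=|r_i(\beta)|>0$ for all $i$. After passing to a quotient, we may assume that the linear parts of the $r_i$ span the dual space. The case of dimension zero is trivial.

*Coordinates.* Choose a basis $J$ that maximizes the absolute determinant among the linear parts of $r_i/\rho_i$, as for a barycentric spanner [2]. Use $z_b=r_b$, $b\in J$, as coordinates, and put $z_0=1$. Then
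$$
r_i=\sum_{b\in J\cup\{0\}}c_{ib}z_b,
$$
with coefficients that depend only on $J$. At $\beta$, Cramer's rule gives $|c_{ib}z_b|\le\rho_i$ for $b\in J$. Hence, with $q=L+1$, row $i$ has at most $q$ terms, each of absolute value at most $q\rho_i$.

*Closing gaps between scales.* Put $\Lambda=4q^2$. Link $b$ and $b'$ if, in some row, their terms are nonzero and have absolute ratio in $[1/\Lambda,\Lambda]$. Multiply all coordinates not connected to the index $0$ by a common factor decreasing from one. Stop when a link to the component of $0$ appears or these coordinates vanish, and repeat. No link is destroyed, so the process ends at a point $z'$ whose nonzero coordinates are all connected to $0$.

We have $z'_b=\lambda_bz_b$ with $\lambda_b\in[0,1]$, and initially linked indices have equal factors. In row $i$, all terms within a factor $\Lambda$ of the largest therefore share one factor $\lambda$. The other terms have total size at most $q^2\rho_i/\Lambda$. Thus $|r_i(z')-\lambda r_i(z)|\le\rho_i/4$, and $|r_i(z')|\le5\rho_i/4$.

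*Rounding.* Take a spanning tree of links for the nonzero coordinates of $z'$, rooted at $0$. Each coordinate is determined by its parent, a row, a sign and a ratio in $[1/\Lambda,\Lambda]$. Round the logarithms of these ratios to multiples of $1/(4q^3)$. Every coordinate changes by a relative amount at most $1/(2q^2)$, so $r_i$ changes by at most $\rho_i/2$. The rounded point satisfies $|r_i|\le2\rho_i$.

Including the choice of $J$, there are at most $N^L(cNq^4\log\Lambda)^L\le(2N)^{c_1L}$ rounded points. ∎

### A.2 Proof of Proposition 2

We use the Vapnik–Chervonenkis relative deviation inequality (see [4]). For a class with growth function $\Pi$, with probability at least $1-\delta$, all its sets satisfy
$$
|P_n(S)-P(S)|\le2\sqrt{\{P_n(S)\vee P(S)\}\,\frac{\log\Pi(2n)+\log(8/\delta)}n}.
$$
Dividing by $\sqrt{P_n(S)}+\sqrt{P(S)}$ gives the required form.

By [9], a class defined by a Boolean formula in a bounded number of polynomial inequalities, of bounded degree in $p$ real parameters, has VC dimension at most $cp$. After squaring, the sets in part 1 have this form with $p\le c(K+L)$. The parametric sets in part 2 have it with $p=2L$. Sauer's lemma gives $\log\Pi(2n)\le cp\log n$. For the fixed family, $\Pi$ is at most its cardinality. A union bound finishes the proof. ∎

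### A.3 Proof of Theorem 1

Except in Theorem 2(b), all lower bounds use one design. Let $\mathcal X=\{0,\dots,L\}$, $m_j=\mathbf 1\{x=j\}$ and $f_1=\mathbf 1\{x\ne0\}$. Each $j\ge1$ has probability $a/L$, and $Y=0$ when $X=0$.

*A general bound.* Suppose that $Q_0,Q_1$ are laws on $\mathbb Z$ with
$$
Q_b(b)=q,\qquad Q_b(k)\le q-\gamma\quad(k\ne b).
$$
Put $a=\alpha/(1-q)$, and let $M$ satisfy $Mw\le1/2$. For $\omega\in\{0,1\}^L$, given $X=j\ge1$, let $Y=Z/M+U$. Here $Z\sim Q_{\omega_j}$, and $U$ is independent and uniform on $[-w/2,w/2]$. The aggregate with center $\omega_j/M$ and half-width $w/2$ at each $j\ge1$ has length at most $w$ and miscoverage $\alpha$.

Call $k/M+[-w/2,w/2]$ the $k$th cell. An interval $I$ meets at most $1+2M|I|$ cells. Let $k(I)$ be the first of them, or $0$ if there is none. Then
$$
\mathbb P(Y\in I\mid X=j)\le q-\gamma\mathbf 1\{k(I)\ne\omega_j\}+2Mq|I|.
$$
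Let $D\in[0,1]$ be the fraction of $j\ge1$ with $k(\widehat C(j))\ne\omega_j$, averaged over prediction-time coins. Summing over $j$,
$$
\operatorname{miss}(\widehat C)+2Mq\operatorname{len}(\widehat C)\ge\alpha+\alpha\gamma D.\tag{2}
$$

Write $H^2=\sum_k(\sqrt{Q_0(k)}-\sqrt{Q_1(k)})^2$, and suppose that
$$
n(a/L)H^2\le1/4.\tag{3}
$$
The sample laws for neighboring $\omega$ are then within total variation $1/2$. Assouad's argument gives $\mathbb ED\ge1/4$ for some $\omega$, and hence $\mathbb P(D\ge1/8)\ge1/7$. It remains to choose $Q_0$ and $Q_1$. Put $z=L/(\alpha n)\le1$.

*(a)* Take $M=1$, $\gamma=\sqrt{z/32}$, $Q_b(b)=(1+\gamma)/2$ and $Q_b(1-b)=(1-\gamma)/2$. Then $a\le4\alpha\le1$ and $H^2\le2\gamma^2$. So (3) holds, and (2) gives the claim.

*(b)* Take $M=\lceil12/\sqrt z\rceil\le13/\sqrt z$, and set
$$
g(k)=(M-|k|)_++\sqrt M\,\mathbf 1\{k=0\},\qquad Q_b(k)=g(k-b)^2/Z_g.
$$
The normalizer is $Z_g=(2M^3+M)/3+2M^{3/2}+M\in[2M^3/3,M^3]$. Each $Q_b$ is symmetric about $b$, and
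$$
q\le\frac6M\le\frac12,\qquad H^2=\frac{4M+4\sqrt M}{Z_g}\le\frac{12}{M^2}.
$$
Thus $a\le2\alpha$, condition (3) holds, and $2Mq\le12$. We may take $\gamma=2M^{-3/2}\ge cz^{3/4}$, and (2) gives the claim.

In both cases $|Y|\le2$. ∎

### A.4 Proof of Theorem 2

Let $J\ge J_0:=\max\{\lceil16C\rceil^2,2^{64}\}$ be an integer. We use $d$ blocks of covariates and put
$$
\nu=\frac{\alpha n}d,\qquad\mu=\frac{\log J}{2000C\nu},\qquad s=\frac\mu{4C}.
$$
For the choices of $d$ and $J$ below, a large $A_C$ ensures $J\ge J_0$ and $\mu\le1/4$. Define
$$
Q_\theta=(1-\mu)N(\theta,1)+\mu\,\mathrm{Unif}[\theta-s/2,\theta+s/2].
$$
This law is symmetric and unimodal, and it gives mass $q\in[\mu,2\mu]$ to $[\theta-s/2,\theta+s/2]$. Since $\chi^2(Q_0\|N(0,1))\le3\mu^2/s$ and $Q_\theta$ has mean $\theta$,
$$
\mathrm{KL}(Q_\theta\|N(0,1))\le12C\mu+\theta^2/2.\tag{4}
$$

*(a)* Take $d=L$, $J=\lfloor\nu^{1/3}\rfloor$ and $a=\alpha/(1-q)\le2\alpha$. Let $Y\mid X=j$ have law $Q_{\theta_j}$, with the $\theta_j$ independent and uniform on $\{s,2s,\dots,Js\}$. These laws belong to $\mathcal P_{\rm uni}(\alpha,w)$ for $w=as$.

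With $U$ independent and uniform on $[-s/2,s/2]$, consider the event
$$
E_j=\{|\widehat C(j)|\le16Cs,\ \ \theta_j+U\in\widehat C(j)\}.
$$
As a reference, replace the response law in block $j$ by $N(0,1)$. The sample is then independent of $\theta_j$, so $E_j$ has probability at most $16C/J$. By (4), the divergence from this reference is at most $24C\nu\mu+\nu(Js)^2\le(\log J)/64$. Data processing gives
$$
\mathbb P(E_j)\le\frac{(\log J)/64+\log2}{\log(J/(16C))}\le\frac1{16}.
$$

For some $\theta$, with probability at least $1/2$, the average over $j$ of $\mathbb P(E_j\mid\text{sample},\theta)$ is therefore at most $1/8$. Suppose also that $\operatorname{len}(\widehat C)\le Cw$. Then the average of $|\widehat C(j)|$ is at most $Cs$, so at most a fraction $1/16$ of these sets are longer than $16Cs$. The coverage given $X\ne0$ is at most
$$
Cs+\mu\left(\tfrac18+\tfrac1{16}\right)\le\mu/2.
$$
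Hence $\operatorname{miss}(\widehat C)\ge a(1-\mu/2)\ge\alpha+\alpha\mu/2$, which proves (a).

*(b)* Take $J=J_0$, $d=\lfloor K/J\rfloor$ and $a=\alpha/(1-q/J)$. Block $j$ now consists of points $(j,l)$, $l\le J$, each of probability $a/(dJ)$. Their indicators are the width candidates, padded with zeros, and the center is zero. Draw $\theta_j$ uniformly from $\{1,\dots,J\}$. Let $Y\sim Q_0$ at $(j,\theta_j)$, and $Y\sim N(0,1)$ at the other points of the block. These laws belong to $\mathcal P_{\rm uni}(\alpha,w)$ for $w=as/J$.

Repeat the argument with
$$
E_j=\Big\{\sum_l|\widehat C(j,l)|\le16Cs,\ \ U\in\widehat C(j,\theta_j)\Big\}.
$$
The reference probability is again at most $16C/J$, and the divergence is at most $24C\nu\mu$. Lengths and coverages given $X\ne0$ acquire a factor $1/J$. The deficit is thus at least $\alpha\mu/(2J)\ge c_CK/n$. ∎

### A.5 Proof of Theorem 3

Use the design of Section A.3. Put $\bar n=an/L$ and $\sigma^2=7\bar n\log(4L)$. For $\theta\in\mathbb Z$ of parity $b\in\{0,1\}$, define a law on $\mathbb Z$ by
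$$
Q_\theta(k)=\frac{\rho_k}{Z_b}e^{-(k-\theta)^2/(2\sigma^2)},\qquad\rho_k=\begin{cases}1,&k\text{ even},\\2,&k\text{ odd}.\end{cases}
$$
Given $X=j\ge1$, draw $k\sim Q_{\theta_j}$. Set $Y=k$ if $k$ is even. Otherwise draw $Y$ uniformly from $[k-s/2,k+s/2]$, where $s=1/(8CZ_1)$. The response is symmetric about $\theta_j$.

In scenario $b$, the $\theta_j$ are drawn independently from $2\mathbb Z+b$, with weights proportional to $e^{-\theta^2/(2\sigma^2)}$. Every law in this scenario belongs to $\mathcal P_{\rm sym}(\alpha_b,w_b)$, where
$$
(\alpha_0,w_0)=\big(a(1-1/Z_0),\,0\big),\qquad(\alpha_1,w_1)=\big(a(1-2/Z_1),\,as\big).
$$

*The scenarios are hard to distinguish.* For $v\ge1$ and real $u$, Poisson summation gives
$$
\Theta_b(u,v):=\sum_{\theta\in2\mathbb Z+b}e^{-(\theta-u)^2/(2v^2)}=v\sqrt{\pi/2}\,(1+\zeta),\qquad|\zeta|\le3e^{-4v^2}.
$$
Consequently $|\log(\Theta_0/\Theta_1)|\le7e^{-4v^2}$, $|\log(Z_0/Z_1)|\le7e^{-4\sigma^2}$ and $Z_b\in[3\sigma,4\sigma]$. In particular, $\alpha_b\in[a/2,a]$.

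Suppose that a block contains $r$ observations, at sites $k_1,\dots,k_r$. Completing the square shows that its marginal likelihood in scenario $b$ is a factor free of $b$ times
$$
Z_b^{-r}\,\Theta_b(0,\sigma)^{-1}\,\Theta_b\Big(\frac{\sum_ik_i}{r+1},\frac\sigma{\sqrt{r+1}}\Big).
$$
By a Chernoff bound, all blocks have $r+1\le7\bar n$ with probability at least $1-L2^{-6\bar n}\ge3/4$. On this event, each block contributes at most
$$
7(r+1)e^{-4\sigma^2}+7e^{-4\sigma^2/(r+1)}\le14(4L)^{-4}
$$
to the absolute log likelihood ratio. The two marginal laws of the sample are therefore within total variation $1/2$.

*No center serves both targets.* Let $\phi$ be the fraction of blocks in which $\hat m(j)$ is an even integer, averaged over any prediction-time coins. It does not depend on the target. Hence $\phi\le1/2$ has probability at least $1/4$ in scenario $0$, or $\phi>1/2$ has probability at least $1/4$ in scenario $1$.

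In scenario $0$, the length constraint forces $\widehat C(j)=\{\hat m(j)\}$. If $\phi\le1/2$, then
$$
\operatorname{miss}(\widehat C)\ge a(1-\phi/Z_0)\ge\alpha_0+a/(2Z_0).
$$

In scenario $1$, an interval shorter than $1/2$ meets at most one site's part of the support. An interval $I$ containing $\hat m(j)$ thus has conditional coverage at most $(2-\mathbf 1\{\hat m(j)\in2\mathbb Z\})/Z_1+2|I|$. If $\phi>1/2$ and $\operatorname{len}(\widehat C)\le Cw_1$, then
$$
\operatorname{miss}(\widehat C)\ge\alpha_1+a\phi/Z_1-2Cas\ge\alpha_1+a/(4Z_1).
$$

In either case, some fixed $\theta$ gives an excess of at least $a/(16\sigma)$, or a violated length constraint, with probability at least $1/4$. ∎

### A.6 Proof of Theorem 4

Let $s^*=\sqrt{f^*}\wedge\tau$ and $B^*=(m^*,s^*)$. Markov's inequality gives
$$
\operatorname{miss}(B^*)\le\alpha+\xi/(2\varepsilon^2).\tag{5}
$$
This also holds when $w=0$, since then $f^*=0$ almost surely.

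**A deterministic comparison family.** Fix any sample on which part 2 of Proposition 2 holds for the sets $\{|y-m'|>2|y-m|\}$. Apply Proposition 1 to its $n$ residuals, viewed as affine functions of $\beta$. This yields a nonrandom $\mathcal N\subset\mathcal M$, of size at most $(2n)^{c_1L}$, such that each $m\in\mathcal M$ has an $m'\in\mathcal N$ with
$$
P\{|y-m'|>2|y-m|\}\le\xi_L\le\xi.\tag{6}
$$
For $m'\in\mathcal N$, choose $s_{m'}$ to maximize, within $\xi$, the probability of the band $(m',2s)$ over $\{s\in\mathcal S:2Ps\le(1+4\varepsilon)^2w\}$. Put $A_{m'}=(m',2s_{m'})$.

From now on we work on the event of Proposition 2, with fixed family $\{A_{m'}\setminus B^*,\ B^*\setminus A_{m'}:m'\in\mathcal N\}$.

**Length.** For $s\in\mathcal S$ we have $Ps=\int_0^\tau P(s>u)\,du$. Minkowski's inequality gives
$$
|\sqrt{P_ns}-\sqrt{Ps}|\le\sqrt{\tau\xi}=\varepsilon\sqrt w.
$$
Hence $s^*\in\widehat{\mathcal S}_2$ and $s_{m'}\in\widehat{\mathcal S}_6$, and every $s\in\widehat{\mathcal S}_r$ has $2Ps\le(1+(r+2)\varepsilon)^2w$. It follows that $\operatorname{len}(\widehat B)\le(1+4\varepsilon)^2w$ and $\operatorname{len}(\widehat U)\le cw$. This proves the length bound for both algorithms.

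For the coverage, put
$$
u=P(B^*\setminus\widehat B),\qquad v=P(\widehat B\setminus B^*),\qquad G=\Big(\sqrt{P(\widehat U\setminus\widehat B)}+2\sqrt\xi\Big)^2.
$$
Then $G\ge4\xi$ and $P(\widehat U\setminus\widehat B)\ge G/2-4\xi$. By optimality in the second step,
$$
P(U\setminus\widehat B)\le G\quad\text{for every candidate }U\text{ of that step}.\tag{7}
$$
Moreover, $P(\widehat B\setminus\widehat U)\le9\xi$. Therefore
$$
\operatorname{miss}(\widehat C)\le\operatorname{miss}(B^*)+(u-v)-\varepsilon G/2+13\xi.
$$
We will show that
$$
u-v\le12\psi+26\sqrt{G\xi}.\tag{8}
$$
Since $26\sqrt{G\xi}-\varepsilon G/2\le338\,\xi/\varepsilon$, the theorem then follows from (5). We may assume $u\ge v$.

**Algorithm 2.** From $P_n(\widehat B)\ge P_n(B^*)$ we obtain $\sqrt v\ge\sqrt u-2\sqrt\xi$. By (7), $u\le G$. So $u-v\le4\sqrt{G\xi}$.

**Algorithm 1: removing the widths from the leading term.** Choose $m'$ as in (6) for $m=\hat m$, and write $A=A_{m'}$. The band $(m',2\hat s)$ has probability at least $P(\widehat B)-\xi$, so $P(A)\ge P(\widehat B)-2\xi$.

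The band $U'=(m',3(\hat s\vee s_{m'}))$ contains $A$, and (6) gives $P(\widehat B\setminus U')\le\xi$. It is thus a candidate in Step 2. By (7),
$$
P(A\setminus\widehat B)\le G,\qquad P(\widehat B\setminus A)\le G+2\xi\le2G.
$$
Both $P(A\setminus B^*)$ and $P(B^*\setminus A)$ are then at most $u+2G$.

Proposition 2 gives $|P_n(S)-P(S)|\le2\sqrt{P(S)\xi}+\xi$, with $\xi_L$ in place of $\xi$ for the fixed family. Applying this to the four differences,
$$
(P_n-P)(\mathbf 1_{\widehat B}-\mathbf 1_A)\le6\sqrt{G\xi},\qquad(P_n-P)(\mathbf 1_A-\mathbf 1_{B^*})\le4\sqrt{u\xi_L}+7\sqrt{G\xi}.
$$
Adding these bounds yields
$$
u-v\le P_n(B^*)-P_n(\widehat B)+4\sqrt{u\xi_L}+13\sqrt{G\xi}.\tag{9}
$$

*Arbitrary noise.* Step 1 gives $P_n(B^*)-P_n(\widehat B)\le4\sqrt{\xi_L}$. Since $u\le1$, (9) implies (8).

*Symmetric noise.* For $m=m^*$, the paired sets in (1) have equal probabilities. So $m^*$ is balanced, by Proposition 2. If $\hat m$ is not balanced, then $P_n(B^*)-P_n(\widehat B)\le-4\sqrt{\xi_L}$, and (8) holds with $\psi=0$. We therefore assume that $\hat m$ is balanced. In that case $P_n(B^*)\le P_n(\widehat B)$.

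Put $\Delta=\hat m-m^*$, $\bar s=\hat s\vee s^*$ and $U^*=(\hat m,3\bar s)$. This band is a candidate in Step 2. Take $T^\pm$ and $V^\pm$ with $(m,m',s,s')=(\hat m,m^*,\hat s,s^*)$. Where $|\Delta|\le2\bar s$, the band $U^*$ contains $B^*$. Hence $B^*\setminus U^*\subset V^+$, and
$$
u\le G+P(V^+).\tag{10}
$$
On $V^+$ we have $|y-m^*|<|\Delta|$. Conditional symmetry and the first test in (1) give
$$
P(V^+)\le P\{|y-m^*|<|\Delta|\}\le P(T^+)-P(T^-)\le8\sqrt{\xi_L}.
$$
By (9) and (10), $u-v\le12\xi_L^{3/4}+17\sqrt{G\xi}$.

*Symmetric unimodal noise.* Fix $x$ with $\Delta>2\bar s$; the case $\Delta<-2\bar s$ is its mirror image. Measured from $m^*(x)$, the section of $V^-$ is $[2\Delta-s^*,2\Delta+s^*]$. The section of $U^*\setminus\widehat B$ contains $(\Delta+\hat s,\Delta+3\bar s]$. The latter interval is at least as long and starts no farther from zero. Unimodality gives
$$
P(V^-)\le P(U^*\setminus\widehat B)\le G.
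$$
The second test in (1) now gives $\sqrt{P(V^+)}\le\sqrt G+4\sqrt\xi\le3\sqrt G$. By (10), $u\le10G$, and (9) implies (8) with $\psi=0$. ∎

### A.7 Proofs of Corollaries 1 and 2

For the upper bounds in Corollary 1, apply Theorem 4 with $t=3$ and $\varepsilon$ small enough that $1+c\varepsilon\le C$.

For the lower bounds, use Theorem 2, together with Theorem 1 for $w$ so small that $12Cw$ is at most half the displayed excess. Adding candidates only enlarges the models, and the models are nested. The worst-case deficit is therefore at least the largest applicable bound. When $K<A_C$, the term $K/n$ is absorbed by Theorem 2(a).

For Corollary 2, Hoeffding's inequality and a union bound show that, with probability at least $1-e^{-t}$, the $j$th empirical miscoverage is within $\delta_j$ of its mean for every $j$. Apply Theorem 4 at $w_{j^*}$. That output passes the test, so the selected index is at most $j^*$, and the coverage bound follows.

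The upper bound on length in Section A.6 uses only the sets $\{\sqrt f>u\}$, which do not depend on $w$. It therefore holds for all budgets at once. Since $w_{j^*}\le(1+\varepsilon)w$, the length bound follows. ∎
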